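# THE GRENANDER ESTIMATOR IS STRONGLY ADAPTIVE FOR THE VALUE OF A MONOTONE LIPSCHITZ DENSITY

Claude

*Autonomous unpublished manuscript*

Among nonincreasing densities with Lipschitz constant at most $M$, locally linear densities are shown to be asymptotically least favorable for the Grenander estimator at an interior point, for every tail probability and every moment of the absolute error. As a consequence its maximum mean squared error is asymptotically below the Sacks–Ylvisaker kernel bound for all $M$ at once. Without monotonicity, Low proved that no estimator meets this bound when $M$ varies by a factor greater than 3.1.

**1. Strong adaptation and monotone densities.** Suppose that $X_1,\dots,X_n$ is a sample from a density $f$ on $[-\frac12,\frac12]$ and that $f(0)$ is to be estimated. For $\alpha,M>0$ let $L(\alpha,M)$ be the class of densities with

$$f(0)\le\alpha,\qquad |f(x)-f(y)|\le M|x-y|\quad\text{for } x,y\in[-\tfrac12,\tfrac12], \tag{1.1}$$

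and let $D(\alpha,M)$ consist of its nonincreasing members. Only nonempty classes are considered. Requiring (1.1) just for $y=0$ gives the larger class $SY(\alpha,M)$ of Sacks and Ylvisaker (1981). Their asymptotically minimax linear estimator is a triangular kernel with bandwidth depending on $\alpha$ and $M$. Its risk bound $3^{-1/3}(\alpha M/n)^{2/3}$ is the benchmark in the following notion, due to Low (1992).

DEFINITION. Estimators $\delta_n$ are *strongly adaptive* over a family of classes $\mathcal F(\alpha,M)$ if, for every class in the family,

$$\limsup_{n\to\infty}\,n^{2/3}\sup_{f\in\mathcal F(\alpha,M)}E_f(\delta_n-f(0))^2\le 3^{-1/3}(\alpha M)^{2/3}. \tag{1.2}$$

Low showed that this is impossible for $SY(1,M)$, $M_1\le M\le M_2$, when $M_2/M_1>3.1$. His argument places triangular bumps on a nearly flat density, so it applies equally to $L(1,M)$. We show that it has no extension to $D(\alpha,M)$, however large the ratio.

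Let $F_n$ be the empirical distribution function, and let $\hat f_n$ be the slope at $0$ of its least concave majorant on $[-\frac12,\frac12]$. This is the estimator of Grenander (1956). Let $Z$ be the location of the maximum of $W(t)-t^2$, where $W$ is two-sided Brownian motion. For a fixed nonincreasing $f$ with $f(0)>0$ and a continuous negative derivative near $0$, Prakasa Rao (1969) proved that

$$n^{1/3}(\hat f_n-f(0))\ \Rightarrow\ |4f(0)f'(0)|^{1/3}Z. \tag{1.3}$$

Groeneboom and Wellner (2001) computed $EZ^2=0.263559\ldots$. Thus

$$4^{2/3}EZ^2=0.6641\ldots<0.6933\ldots=3^{-1/3}. \tag{1.4}$$

This is the only numerical fact we use.

By themselves (1.3) and (1.4) say nothing about (1.2). Limits at a fixed density can be much smaller than the maximum risk; see Low (1992) and Brown, Low and Zhao (1997). A member of $D(\alpha,M)$ may have any pattern of flat and steep pieces at scale $n^{-1/3}$, and an asymmetric pattern biases $\hat f_n$. In Section 2 we show that no such pattern is worse than a straight line.

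Adaptation in rate under monotonicity is known from Low and Kang (2002) and Cai and Low (2005). For isotonic estimators, Cator (2011) proves local rate optimality, and Yang and Barber (2019) give finite sample bounds with a logarithmic factor. These results do not identify the constant in the maximum risk, which to our knowledge has not been found before. The closest comparison of distributions that we know is due to Kelly (1989): isotonic regression of ordered normal means stochastically reduces the absolute error of each coordinate.

**2. Main theorem.**

THEOREM. *For all positive $\alpha$, $M$, $z$ and $p$,*

$$\limsup_{n\to\infty}\sup_{f\in D(\alpha,M)}P_f\big\{|\hat f_n-f(0)|>z(4\alpha M/n)^{1/3}\big\}\le P\{|Z|>z\}, \tag{2.1}$$

$$\limsup_{n\to\infty}\,n^{p/3}\sup_{f\in D(\alpha,M)}E_f|\hat f_n-f(0)|^p\le(4\alpha M)^{p/3}E|Z|^p. \tag{2.2}$$

*If $D(\alpha,M)$ contains a density equal to $\alpha-Mx$ near $0$, as it does for $\alpha=1$ and every $M$, then both limits exist and equality holds. By (1.4) and (2.2), $\hat f_n$ is strongly adaptive over $D(\alpha,M)$, $0<\alpha,M<\infty$.*

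In particular, intervals based on the quantiles of $Z$ and on upper bounds for $f(0)$ and the Lipschitz constant have asymptotically at least their nominal coverage, uniformly over the class.

The theorem rests on an exact inequality for Brownian motion. Let $\mathcal R$ be the set of absolutely continuous functions $r$ on $[0,\infty)$ with $r(0)=0$ and $0\le r'\le1$, and write $\iota(t)=t$. For a continuous function $b$ put

$$S_b=\sup_{t\ge0}\Big\{W(t)-\int_0^tb\Big\}\in[0,\infty],$$

and define $S'_b$ in the same way from an independent Brownian motion $W'$. For $a>0$ and $l,r\in\mathcal R$ let

$$Q(l,r)=P\{S_{l+a}\ge S'_{r-a}\}+P\{S'_{r+a}\ge S_{l-a}\}. \tag{2.3}$$

PROPOSITION. *For all $a>0$ and $l,r\in\mathcal R$,*

$$Q(l,r)\le Q(\iota,\iota)=P\{4^{1/3}|Z|>a\}.$$

The proposition is proved in Section 3.

PROOF OF THE THEOREM. We first bound the moments. Let $G_n$ be the empirical distribution function of $n$ uniform variables, and put

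$$\Gamma(u_0)=\sup_{u_0\le u\le1}|G_n(u)/u-1|.$$

Since $G_n(u)/u$ is a reverse martingale, the inequalities of Doob and Rosenthal give

$$\|\Gamma(u_0)\|_p\le C_p(nu_0)^{-1/2},\qquad p\ge2,\quad 1/n\le u_0\le1. \tag{2.4}$$

Take $f\in D(\alpha,M)$ and $\lambda>0$. Put $\theta=f(0)$, $h=\lambda n^{-1/3}$ and $\mu_\pm=\theta\pm Mh$. Almost surely $0$ is interior to a linear piece of the majorant, which meets $F_n$ at both ends of that piece. Hence

$$\inf_{-1/2\le x<0}\frac{F_n(h)-F_n(x)}{h-x}\le\hat f_n\le\sup_{0<x\le1/2}\frac{F_n(x)-F_n(-h)}{x+h}.$$

We have $f\le\mu_+$ to the right of $-h$ and $f\ge\mu_-$ to the left of $h$. By the probability integral transformation, the right side is therefore stochastically at most $\mu_+(1+\Gamma(\mu_+h))$. If $\theta>2Mh$, the left side is stochastically at least $\mu_-(1-\Gamma(\mu_-h))$. If $\theta\le2Mh$, then $\theta-\hat f_n\le2Mh$. So for all large $n$, uniformly in $f$,

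$$n^{1/3}\|\hat f_n-\theta\|_p\le3M\lambda+2C_p\{(\theta+Mh)/\lambda\}^{1/2}. \tag{2.5}$$

To prove (2.1), take any $f_n\in D(\alpha,M)$. It suffices to consider subsequences along which $\theta_n=f_n(0)$ converges. If the limit is $0$, then (2.5) with small $\lambda$ shows that $n^{1/3}(\hat f_n-\theta_n)\to0$ in probability. Otherwise put $h_n=(\theta_n/(nM^2))^{1/3}$, $s_n=Mh_n$ and

$$l_n(t)=\frac{f_n(-th_n)-\theta_n}{s_n},\qquad r_n(t)=\frac{\theta_n-f_n(th_n)}{s_n},$$

$$Y_n(t)=\frac{F_n(th_n)-F_n(0)-\theta_nth_n}{h_ns_n},\qquad |t|\le\frac1{2h_n}.$$

Along a further subsequence, $l_n$ and $r_n$ converge locally uniformly on $[0,\infty)$ to some $l,r\in\mathcal R$. Since $nh_ns_n^2=\theta_n$, the invariance principle for the local empirical process gives, on bounded intervals of $t\ge0$,

$$\big(Y_n(-t),Y_n(t)\big)\Rightarrow\Big(W(t)-\int_0^tl,\ \ W'(t)-\int_0^tr\Big). \tag{2.6}$$

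If the majorant has slope greater than $u$ at $0$, then $F_n(x)-ux$ is maximized only to the right of $0$. This is the usual switching relation. Thus $\hat f_n-\theta_n>as_n$ implies

$$\sup_{t\ge0}\{Y_n(t)-at\}>\sup_{t\ge0}\{Y_n(-t)+at\}\ge0, \tag{2.7}$$

and $\hat f_n-\theta_n<-as_n$ implies (2.7) with $Y_n(t)$ and $Y_n(-t)$ interchanged. By monotonicity of $f_n$ and (2.4), for either sign,

$$P\{Y_n(\pm t)>at\text{ for some }t\ge K\}\le P\{\Gamma(\theta_nKh_n)\ge as_n/\theta_n\}\le\frac{C_2^2}{Ka^2}.$$

Apart from an event of this probability, (2.7) implies the same inequality with both suprema restricted to $[0,K]$. Apply (2.6) and then let $K\to\infty$. This gives

$$\limsup P_{f_n}\{|\hat f_n-\theta_n|>as_n\}\le Q(l,r)\le P\{4^{1/3}|Z|>a\}.$$

Since $s_n\le(\alpha M/n)^{1/3}$, (2.1) follows.

Integrating (2.1) in $z$ gives (2.2), with domination supplied by (2.5) for a larger exponent. The assertion of equality follows from (1.3) and (2.5). For $\alpha=1$ one may use the density $1-Mx$ truncated to the range $[0,2]$. □

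**3. The inequality for Brownian maxima.** We maximize $Q$ and examine the first order conditions. A likelihood ratio inequality shows that a maximizer can depart from slope one only by being flat next to the origin. Two symmetries then exclude this case.

Let $\mathcal R_T$ consist of those $r\in\mathcal R$ with $r'=1$ on $(T,\infty)$. Call $b$ *regular* if $b-b(0)\in\mathcal R_T$ for some $T$, and write $B(t)=W(t)-\int_0^tb$. For regular $b$, the process $B$ almost surely has a unique maximizer $\sigma_b$; see Kim and Pollard (1990), Lemma 2.6. Both $\sigma_b$ and $S_b$ are almost surely positive and have support $[0,\infty)$. They have all exponential moments, because the drift is eventually parabolic.

We shall twice differentiate a maximum with respect to the drift, a device also used by Pimentel (2014). Suppose that $\eta_\varepsilon$ is continuous, $|\eta_\varepsilon(t)|\le C\varepsilon t$, and $\eta_\varepsilon/\varepsilon\to\eta$ locally uniformly as $\varepsilon\downarrow0$. Then

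$$\varepsilon^{-1}\big\{S_b-\sup(B-\eta_\varepsilon)\big\}\to\eta(\sigma_b)\quad\text{almost surely and in }L^1. \tag{3.1}$$

Indeed, if $\sigma^\varepsilon$ maximizes $B-\eta_\varepsilon$, the expression in braces lies between $\eta_\varepsilon(\sigma^\varepsilon)$ and $\eta_\varepsilon(\sigma_b)$. For $\varepsilon\le1$ both maximizers are bounded by the integrable variable $\sup\{t:B(t)+Ct\ge0\}$, and $\sigma^\varepsilon\to\sigma_b$ by uniqueness.

LEMMA 1. *For regular $b$, the variable $S_b$ has density*

$$v_b(y)=2E[\,b(\sigma_b);\,S_b>y\,],\qquad y>0.$$

*Consequently $v_b$ is bounded and absolutely continuous on $(0,\infty)$, its derivative is integrable, and for bounded measurable $g$,*

$$\int_0^\infty g\,v_b'=-2E[g(S_b)b(\sigma_b)]. \tag{3.2}$$

PROOF. Let $\varphi$ be smooth on the line, with $\varphi'$ compactly supported in $(0,\infty)$. Put $\tilde S=\sup_{t\ge\varepsilon}B(t)-B(\varepsilon)$. It has the law of $S_{b(\varepsilon+\cdot)}$, so (3.1) with $\eta=b-b(0)$ gives

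$$E\varphi(S_b)-E\varphi(\tilde S)=\varepsilon E[\varphi'(S_b)\{b(\sigma_b)-b(0)\}]+o(\varepsilon).$$

On the other hand, $\varphi$ is constant on some interval $(-\infty,\delta]$ with $\delta>0$. Hence $\varphi(S_b)=\varphi(\tilde S+B(\varepsilon))$ unless $\sup_{t\le\varepsilon}B(t)>\delta$, an event of probability $o(\varepsilon)$. Since $\tilde S$ is independent of $B(\varepsilon)$ and converges to $S_b$, Taylor's formula gives

$$E\varphi(S_b)-E\varphi(\tilde S)=\varepsilon E[\tfrac12\varphi''(S_b)-b(0)\varphi'(S_b)]+o(\varepsilon).$$

Comparing the two expressions and using Fubini's theorem,

$$E\varphi''(S_b)=2E[\varphi'(S_b)b(\sigma_b)]=\int_0^\infty\varphi''v_b.$$

So the law of $S_b$ differs from $v_b(y)\,dy$ by a multiple of Lebesgue measure on $(0,\infty)$. Both have finite total variation, so the multiple is zero. The remaining statements follow from the formula for $v_b$. □

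Set $v_b=0$ on $(-\infty,0]$. For nonnegative functions on the line or on the integers, write $g\preceq\tilde g$ if $g(y)\tilde g(x)\le g(x)\tilde g(y)$ whenever $x<y$. This is the likelihood ratio order. Convolution with a log-concave function preserves both log-concavity and this order; see Karlin (1968). Applying this twice, for log-concave functions with finite convolutions,

$$g\preceq\tilde g,\quad k\preceq\tilde k\qquad\Longrightarrow\qquad g*k\preceq\tilde g*k\preceq\tilde g*\tilde k. \tag{3.3}$$

LEMMA 2. *For regular $b$ the density $v_b$ is log-concave, and for $a>0$,*

$$e^{-4ay}v_{b-a}(y)\preceq v_{b+a}(y). \tag{3.4}$$

PROOF. We prove both assertions for a lattice approximation. Let $N=\lfloor2K/\varepsilon^2\rfloor$ and $\lambda_j=\exp\{-\varepsilon b(j\varepsilon^2/2)\}$, so that $\lambda_j\le\lambda_{j-1}$. Let $\xi_1,\dots,\xi_N$ be independent, where $\xi_j$ has the log-concave mass function $k_j$ proportional to $(1,2\lambda_j,\lambda_j^2)$ on $(-1,0,1)$. Define

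$$U_N=0,\qquad U_{j-1}=(U_j+\xi_j)_+.$$

Then $U_0$ is the largest partial sum of the $\xi_j$, the empty sum included. By the invariance principle, $\varepsilon U_0\Rightarrow S_b$ as $\varepsilon\to0$ and then $K\to\infty$.

Let $q_j$ be the mass function of $U_j$. Extend it to a sequence $\bar q_j$ on all the integers by $\bar q_j(y)=q_j(0)\lambda_j^{2y}$ for $y<0$. Since $k_j(1)\bar q_j(-1)=k_j(-1)q_j(0)$,

$$q_{j-1}(y)=(\bar q_j*k_j)(y),\qquad y\ge0. \tag{3.5}$$

Suppose that $q_j$ is log-concave and that $q_j(y+1)\le\lambda_j^2q_j(y)$ for $y\ge0$, as is true for $j=N$. Then $\bar q_j$ has both properties on all the integers, and so does $\bar q_j*k_j$. Since $\lambda_j\le\lambda_{j-1}$, the hypothesis holds for $j-1$. Thus all the $q_j$ and $\bar q_j$ are log-concave.

Now let $\lambda_j,k_j,q_j$ refer to $b+a$, and let primes refer to $b-a$. Then $\lambda_j'=\kappa\lambda_j$ with $\kappa=e^{2a\varepsilon}$. Suppose that $\kappa^{-2y}q_j'\preceq q_j$, as is true for $j=N$. On $y\le0$ both $\kappa^{-2y}\bar q_j'$ and $\bar q_j$ are proportional to $\lambda_j^{2y}$, so the order also holds for the extensions. Moreover $\kappa^{-2y}k_j'$ is proportional to $(1,2\lambda_j/\kappa,\lambda_j^2/\kappa^2)$, so $\kappa^{-2y}k_j'\preceq k_j$. Multiplication by an exponential distributes over convolution. Hence (3.3) and (3.5) give $\kappa^{-2y}q_{j-1}'\preceq q_{j-1}$, and the order holds for $j=0$.

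It remains to pass to the limit. Sums of $q_0$ over a fixed number of consecutive integers form a log-concave sequence. Therefore $P\{y<S_b\le y+\delta\}$ is log-concave in $y$. Dividing by $\delta$ and letting $\delta\to0$ shows that $v_b$ is log-concave. For (3.4), sum the inequality defining $\preceq$ over two disjoint bounded intervals of values of $\varepsilon y$, pass to the limit, and shrink the intervals to points. □

In particular $v_b>0$ on $(0,\infty)$. Fix $a>0$ and $l,r\in\mathcal R_T$. For $c\ge0$ define the positive quantities

$$J_\pm(c)=E\big[v_{l\pm a}(S_{r\mp a});\ \sigma_{r\mp a}>c\big],\qquad H_\pm(c)=\int_c^\infty r'(t)J_\pm(t)\,dt. \tag{3.6}$$

LEMMA 3. *For every $c\ge0$,*

$$\frac{H_+(c)}{J_+(c)}\ge\frac{H_-(c)}{J_-(c)}.$$

*In particular, $H_+(c)<H_-(c)$ implies $J_+(c)<J_-(c)$.*

PROOF. For either sign put $B(t)=W(t)-\int_0^t(r\mp a)$ and

$$\rho_\pm(y)=E\Big[v_{l\pm a}(y+B(c));\ y+B(c)>\max_{t\le c}B(t)\Big].$$

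This is the density at time $c$ of a Brownian motion with drift $r\mp a$, started with density $v_{l\pm a}$ and killed at $0$. Let $u_\pm$ be the density of $\tilde S=\sup_{t\ge c}B(t)-B(c)$, that is, $u_\pm=v_{r(c+\cdot)\mp a}$.

The maximizer $\sigma$ of $B$ exceeds $c$ exactly when $\tilde S+B(c)>\max_{t\le c}B(t)$. In that case the maximum is $\tilde S+B(c)$. Independence of increments therefore gives

$$J_\pm(c)=\int_0^\infty\rho_\pm u_\pm. \tag{3.7}$$

In the same way, (3.2) and Fubini's theorem give

$$\begin{aligned}\int_0^\infty\rho_\pm u_\pm'&=-2E\big[v_{l\pm a}(S_{r\mp a})\{r(\sigma)\mp a\};\ \sigma>c\big]\\&=-2H_\pm(c)-2\{r(c)\mp a\}J_\pm(c).\end{aligned} \tag{3.8}$$

We claim that $\rho_+$ and $\rho_-$ are log-concave and that

$$e^{-4ay}\rho_-\preceq\rho_+. \tag{3.9}$$

For $c=0$ this is Lemma 2. For $c>0$, first kill the process only at multiples of $\tau=2^{-m}c$. Each step convolves with a normal density and then multiplies by the indicator of $(0,\infty)$. If $\mu$ is the integral of $r$ over the step, the normal law is $N(\mu\mp a\tau,\tau)$. Multiplying the $N(\mu+a\tau,\tau)$ density by $e^{-4ay}$ gives a multiple of the $N(\mu-3a\tau,\tau)$ density, which precedes the $N(\mu-a\tau,\tau)$ density in the order $\preceq$. By (3.3), each step preserves both claims. As $m\to\infty$ the resulting densities decrease to $\rho_\pm$, which proves the claims.

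Now put $I_\pm(z)=\int\rho_\pm(y)u_\pm(y+z)\,dy$. This is the convolution of $u_\pm$ with the reflection of $\rho_\pm$, and

$$e^{-4az}I_+(z)=\int\{e^{4ay}\rho_+(y)\}\{e^{-4a(y+z)}u_+(y+z)\}\,dy.$$

Lemma 2 gives $e^{-4ay}u_+\preceq u_-$. By (3.9), the integrable function $e^{4ay}\rho_+$ satisfies $\rho_-\preceq e^{4ay}\rho_+$, and reflection reverses this relation. Hence (3.3) yields $e^{-4az}I_+\preceq I_-$.

Since $\rho_\pm$ is bounded and $u_\pm'$ is integrable, $I_\pm$ has right derivative (3.8) at $0$. Its value there is (3.7). Comparing logarithmic derivatives,

$$-2\frac{H_+(c)}{J_+(c)}-2\{r(c)-a\}-4a\ \le\ -2\frac{H_-(c)}{J_-(c)}-2\{r(c)+a\}.$$

The terms in $r(c)$ and $a$ cancel, and the lemma follows. □

PROOF OF THE PROPOSITION. Fix $T,\varepsilon>0$. The set $\mathcal R_T$ is convex, and it is compact under uniform convergence. For $l,r\in\mathcal R_T$, ties in (2.3) have probability zero by Lemma 1, so $Q$ is continuous on $\mathcal R_T\times\mathcal R_T$. Choose $(l,r)$ in this set to maximize

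$$Q(l,r)+\varepsilon\{l(T)+r(T)\}. \tag{3.10}$$

We show that $l=r=\iota$.

Put

$$\Delta=J_+-J_-,\qquad H=H_+-H_-,\qquad A(t)=\int_t^\infty\Delta.$$

Let $\tilde r\in\mathcal R_T$. Condition on $W'$ in (2.3) and apply (3.1). The derivative of $Q$ in the direction $\tilde r-r$ is found to be $\int_0^\infty(\tilde r-r)\Delta$. The derivative of (3.10) is therefore

$$\int_0^T(\tilde r'-r')(A+\varepsilon),$$

and this must be nonpositive for every $\tilde r$. Consequently, almost everywhere on $[0,T]$,

$$r'=1\ \text{ where }A>-\varepsilon,\qquad r'=0\ \text{ where }A<-\varepsilon. \tag{3.11}$$

Suppose that $r\ne\iota$. Let $c\in(0,T]$ be the smallest number such that $r'=1$ almost everywhere on $(c,\infty)$. By (3.11) and the continuity of $A$,

$$H(c)=A(c)\le-\varepsilon.$$

Wherever $H<0$, Lemma 3 gives $\Delta<0$, and hence $H'=-r'\Delta\ge0$ almost everywhere. Thus $H$ cannot rise above $H(c)$ as we move left from $c$. It follows that

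$$\Delta(t)<0\qquad\text{for all }0\le t\le c. \tag{3.12}$$

Then $A(t)<A(c)\le-\varepsilon$ for $t<c$, and (3.11) shows that $r(t)=(t-c)_+$.

Next observe that

$$\Delta(0)=\int v_{l+a}v_{r-a}-\int v_{l-a}v_{r+a}$$

changes sign when $l$ and $r$ are interchanged, whereas (3.10) is symmetric. If also $l\ne\iota$, then (3.12) applied to $l$ would give $\Delta(0)>0$. Hence $l=\iota$.

Let $k_\beta(x,y)$ be the transition density over time $c$ of Brownian motion with constant drift $\beta$, killed at $0$. Then

$$k_\beta(x,y)=e^{\beta(y-x)-\beta^2c/2}k_0(x,y)$$

with $k_0$ symmetric, so $k_{-a}(x,y)=k_a(y,x)$. Since $l=\iota$ and $r(t)=(t-c)_+$, (3.7) gives

$$\begin{aligned}J_+(c)&=\iint v_{\iota+a}(x)k_{-a}(x,y)v_{\iota-a}(y)\,dx\,dy\\&=\iint v_{\iota-a}(y)k_a(y,x)v_{\iota+a}(x)\,dx\,dy=J_-(c).\end{aligned}$$

This contradicts (3.12). Therefore $r=\iota$, and by symmetry $l=\iota$. Letting $\varepsilon\to0$ proves $Q\le Q(\iota,\iota)$ on $\mathcal R_T\times\mathcal R_T$.

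For general $r\in\mathcal R$ put $r_T(t)=r(t\wedge T)+(t-T)_+$, and define $l_T$ likewise. As $T\to\infty$, $S'_{r_T\pm a}$ increases to $S'_{r\pm a}$. The supremum $S'_{r+a}$ is attained, so it equals $S'_{r_T+a}$ for all large $T$. It is therefore finite and has no atoms. The same holds for $l$. Thus ties in (2.3) again have probability zero, and Fatou's lemma gives

$$Q(l,r)\le\liminf_{T\to\infty}Q(l_T,r_T)\le Q(\iota,\iota).$$

Finally, $Q(\iota,\iota)$ is twice the probability that the two-sided process $W(t)-t^2/2-at$ has a positive maximizer. By translation and scaling, this maximizer has the law of $4^{1/3}Z-a$. □

REMARK 1. The proposition is not a consequence of monotonicity in the slopes. Take $l=\iota$ and $r(t)=\min(t,\beta)$ with $0\le\beta<a$. The first term of (2.3) vanishes and the second strictly decreases in $\beta$. So making the density steeper can reduce the error probability.

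REMARK 2. Over an unbounded range of ratios, monotonicity cannot be weakened to unimodality. This follows from the standard superefficiency argument; see Brown and Low (1996). Let $\alpha>1$ and suppose that (1.2) holds on the unimodal members of $L(\alpha,M)$ for all $0<M\le1$. Then $n^{1/3}(\delta_n-1)\to0$ in probability under the uniform density. By contiguity the same holds under the unimodal densities

$$1+(\beta n^{-1/3}-|x|)_+-\beta^2n^{-2/3}.$$

Along these, $n^{2/3}$ times the risk has lower limit at least $\beta^2$, which contradicts (1.2) for large $\beta$.

REMARK 3. The benchmark in (1.2) is that of the problem without shape restrictions. If $\alpha$ and $M$ are known, a triangular kernel of bandwidth $h$ has bias at most $Mh/6$ on $D(\alpha,M)$ and achieves the smaller constant $12^{-1/3}$. So $\hat f_n$ is not asymptotically minimax on $D(1,M)$. We do not know whether some estimator achieves $12^{-1/3}$ for all $M$ at once. Our proof also uses the full Lipschitz condition, and we do not know whether the theorem holds for the monotone members of $SY(\alpha,M)$.

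## REFERENCES

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

BROWN, L. D., LOW, M. G. and ZHAO, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

CAI, T. T. and LOW, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

CATOR, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17** 714–735. (The density model is treated in arXiv:0805.1855.)

GRENANDER, U. (1956). On the theory of mortality measurement, II. *Skand. Aktuarietidskr.* **39** 125–153.

GROENEBOOM, P. and WELLNER, J. A. (2001). Computing Chernoff's distribution. *J. Comput. Graph. Statist.* **10** 388–400.

KARLIN, S. (1968). *Total Positivity* **1**. Stanford Univ. Press.

KELLY, R. E. (1989). Stochastic reduction of loss in estimating normal means by isotonic regression. *Ann. Statist.* **17** 937–940.

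KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

LOW, M. G. (1992). Non-existence of an adaptive estimator for the value of an unknown probability density. *Ann. Statist.* **20** 598–602.

LOW, M. G. and KANG, Y.-G. (2002). Estimating monotone functions. *Statist. Probab. Lett.* **56** 361–367.

PIMENTEL, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. *J. Appl. Probab.* **51** 152–161.

PRAKASA RAO, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

SACKS, J. and YLVISAKER, D. (1981). Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* **9** 334–346.

YANG, F. and BARBER, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.* **13** 646–677.
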